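# SAMPLE SIZE VERSUS FUNCTION EVALUATIONS IN STOCHASTIC LOCAL SEARCH ON A MESH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A direct search method for simulation optimization may keep one random sample and use it at every iteration. We ask how large that sample must be. The goal is a point of the mesh $\mathbb Z^p$ at which no coordinate step lowers the expected objective by more than $\rho$. We assume only that the simulation output has variance at most $\sigma^2$ and that the initial optimality gap is at most $K\rho$. Suppose that the tolerance is small, in the sense that $K\ge p^5$ and $\sigma/\rho\ge\sqrt p$, and that the budget of $Q$ function evaluations exceeds a fixed polynomial in $K\sigma/\rho$. We prove that the minimax sample size is then $(\sigma/\rho)^2(1+p/\ln^2Q)$, up to a factor $O(\ln K\ln^3p)$. Thus a polynomial budget forces a sample nearly linear in the dimension, although a nearly dimension-free sample contains enough information to solve the problem. The lower bound holds for all randomized algorithms. Its proof uses a fingerprinting scheme that withstands backtracking.

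## 1 INTRODUCTION

We study the problem

$$\min_x\ \{F(x):=E[f(x,\xi)]\},\tag{1}$$

in which $x$ has $p$ components and $f$ is available only through a simulation. A *scenario* is one draw of $\xi$, such as a historical trace or a stream of random numbers. An *evaluation* is one run of the simulation at one point under one scenario. These are different resources, since a scenario can be used at many points.

The sample average approximation (SAA) approach draws $N$ scenarios once. On a finite set $X$, and with light-tailed noise, $N=O(\sigma^2\rho^{-2}\ln|X|)$ scenarios estimate every objective value to within $\rho$ (Kleywegt, Shapiro, and Homem-de-Mello 2002). On a grid this is linear in $p$. Cheng et al. (2026) study the sample complexity of global optimization with integer variables in detail.

A local method inspects very few points, so one may hope that it needs a much smaller sample. Kim and Zhang (2010) combined SAA with generating set search. They allowed each iteration either to draw a new sample or to reuse the old one, and they proposed a sample size that grows with the logarithm of the iteration count and the inverse square of the required precision. Later work has refined the sample size per iteration considerably (Rinaldi, Vicente, and Zeffiro 2024; Ding, Rinaldi, and Vicente 2025). Those analyses require estimates that are accurate conditionally on the past, which new samples provide. With a reused sample, the points that are polled depend on the very scenarios used to compare them.

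In this paper we determine the price of that dependence, up to logarithmic factors, for local minimizers on a mesh under finite variance. For small tolerances and at least polynomial budgets $Q$, the necessary and sufficient sample size is

$$\frac{\sigma^2}{\rho^2}\Big(1+\frac{p}{\ln^2Q}\Big).$$

With polynomially many evaluations, finding a local minimizer therefore takes almost as many scenarios as the SAA bound prescribes for global optimization. With about $e^{\sqrt p}$ evaluations, it takes almost as few as comparing two given points.

The main contribution is the lower bound. Three lines of work are close to it.

- Oracle lower bounds for stochastic optimization (Arjevani et al. 2023), including those that permit sample reuse (Chen et al. 2026), count evaluations. Here the number of evaluations may exceed the number of scenarios by a superpolynomial factor.
- Jin et al. (2018) separate polynomial from unlimited query budgets when a smooth objective is observed with a bounded adversarial error. That error is not an average of unbiased samples, so their result does not bound a sample size from below.
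- Hardt and Ullman (2014) and Steinke and Ullman (2015) use fingerprinting codes to show that a reused sample cannot answer too many adaptive questions. Blum and Hardt (2015) and Hardt (2017) study the related problem of tracking the best of a sequence of candidates. In these models each answer is final. An optimizer can try a move, observe its consequences far ahead, and return to try another, thereby learning the secrets on which the code depends.

We overcome the last obstacle by nesting codes so that the cost of defeating them doubles at each level. To our knowledge, no earlier result shows that a limit on evaluations increases the sample size needed for local search.

Section 2 defines the problem and states the main theorem. Section 3 describes a direct search method with lookahead, and Section 4 analyzes it. Section 5 proves the lower bound, and Section 6 concludes.

## 2 LOCAL MINIMIZERS ON A MESH

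Coordinate search with step length $\Delta$ moves on the mesh $x_0+\Delta\mathbb Z^p$. We rescale so that the mesh is $\mathbb Z^p$ and $x_0=0$. A mesh point $x$ is a *$\rho$-local minimizer* if

$$F(x\pm e_i)\ge F(x)-\rho,\qquad i=1,\dots,p.\tag{2}$$

Condition (2) says that a noise-free poll with forcing value $\rho$ is unsuccessful. If $\nabla F$ has Lipschitz constant $M$, it gives $\|\nabla F(x)\|_\infty\le\rho/\Delta+M\Delta/2$ in the original units (see Kolda, Lewis, and Torczon 2003). It is also the approximate form of the local optimality used in discrete optimization via simulation (Hong and Nelson 2006).

We make two assumptions.

**A1.** $F(0)-\inf_xF(x)\le K\rho$.

**A2.** $\mathrm{Var}[f(x,\xi)]\le\sigma^2$ for every $x$.

An *$(N,Q)$-algorithm* knows $p,K,\sigma,\rho$ and has access to independent scenarios $\xi_1,\dots,\xi_N$. It requests at most $Q$ values $f(x,\xi_i)$, choosing $x$ and $i$ adaptively, and then outputs a mesh point. It may randomize, visit points in any order, and do unlimited side computation.

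Let $N^*(Q)$ be the least $N$ for which some $(N,Q)$-algorithm outputs a $\rho$-local minimizer with probability at least $3/4$ on every problem satisfying A1 and A2.

**Theorem 1.** *There are absolute constants $c,C>0$ such that, if $p\ge4$, $K\ge p^5$, $\sigma/\rho\ge\sqrt p$ and $Q\ge(K\sigma/\rho)^C$, then*

$$c\,\frac{\sigma^2}{\rho^2}\Big(1+\frac{p}{\ln p\,\ln^2Q}\Big)\ \le\ N^*(Q)\ \le\ C\ln K\,\frac{\sigma^2}{\rho^2}\Big(1+\frac{p\ln^2p}{\ln^2Q}\Big).$$

For a given dimension, variance bound and gap bound, the conditions on $K$ and $\sigma/\rho$ hold for all sufficiently small $\rho$.

For comparison, suppose each iteration draws a new sample and uses a median of batch means. Then $O(\sigma^2\rho^{-2}\ln(pK))$ scenarios per iteration suffice for the whole run. Theorem 1 shows that this rule does not carry over to a reused sample. When $K$, $\sigma/\rho$ and $Q$ are polynomial in $p$, it is too small by a factor $p/\mathrm{polylog}(p)$, whatever the polling strategy or acceptance test. This is a finite-time statement and does not conflict with the asymptotic theorem of Kim and Zhang (2010).

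## 3 A DIRECT SEARCH METHOD WITH LOOKAHEAD

The method has an integer lookahead parameter $h$ and polls the set

$$\mathscr N(x)=\{y\in\mathbb Z^p:\|y-x\|_1\le12h\},$$

which has at most $(2p+1)^{12h}$ points. A wide poll can demand a decrease of order $h\rho$, and estimating to that precision takes $h^2$ times fewer scenarios. The estimates are medians of batch means (Nemirovski and Yudin 1983).

When the wide poll fails, a local minimizer lies nearby. The last step selects one by the exponential mechanism of McSherry and Talwar (2007).

---

**I. Initialization.** Let $1\le h\le\min\{K,\sigma/\rho\}$ and $0<\delta<1$. Set $x_0=0$, $\Lambda=32\sigma^2/\rho$, and

$$n_1=\lceil8p\ln(49K)+8\ln(2/\delta)\rceil,\qquad m_1=\lceil4\sigma^2/(h\rho)^2\rceil,$$

$$n_2=\lceil16\ln(8(2p+1)/\delta)\rceil,\qquad m_2=\lceil2^{14}\sigma^2/\rho^2\rceil.$$

Draw $n_1$ batches of $m_1$ scenarios. Let $\hat F(x)$ be a median of the $n_1$ batch means of $f(x,\cdot)$.

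**II. Algorithm.**

- **Step 1 (Search).** For $k=0,1,\dots,\lfloor K/h\rfloor$:

  (i) If some $y\in\mathscr N(x_k)$ has $\hat F(y)<\hat F(x_k)-3h\rho$, set $x_{k+1}=y$.

  (ii) Otherwise leave the loop.

  Let $\bar x$ be the last iterate.

- **Step 2 (Selection).** Draw $n_2$ new batches of $m_2$ scenarios. For $y\in\mathscr N(\bar x)$, let $\hat G_i(y)$ be the mean over batch $i$ of
$$g(y,\xi)=\mathrm{clip}_{[-\Lambda,\Lambda]}\big(f(y,\xi)-f(\bar x,\xi)\big)+\frac\rho2\|y-\bar x\|_1.$$
Output $y$ with probability $\mu(y)$ proportional to $\exp\big(-\rho^{-1}\sum_{i=1}^{n_2}\hat G_i(y)\big)$.

Figure 1: Algorithm 1, direct search with lookahead.

---

## 4 THE ANALYSIS OF THE ALGORITHM

A union bound over $\mathscr N(\bar x)$ in Step 2 would cost an extra factor $h$. We avoid it by showing that no single batch has much influence on $\mu$. The use of stability to control adaptively chosen estimates follows Bassily et al. (2016).

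**Theorem 2.** *Assume A1 and A2, and let $h$ be an integer with $1\le h\le\min\{K,\sigma/\rho\}$. Algorithm 1 outputs a $\rho$-local minimizer with probability at least $1-\delta$. It uses*

$$N=O\left(\frac{\sigma^2}{\rho^2}\Big(\frac{p\ln(2K)}{h^2}+\ln\frac{2p}{\delta}\Big)\right)$$

*scenarios and at most $(K+1)(2p+1)^{12h}N$ evaluations.*

*Proof.* The two counts follow from Figure 1.

*The search.* Every point polled in Step 1 lies in the box $\|x\|_\infty\le24K$, which has at most $(49K)^p$ mesh points. At a fixed point, a batch mean errs by more than $h\rho$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-n_1/8}$. Hence $|\hat F-F|\le h\rho$ throughout the box with probability at least $1-\delta/2$.

On this event each move lowers $F$ by more than $h\rho$. By A1 the loop ends with an unsuccessful poll, and so

$$D(y):=F(y)-F(\bar x)\ge-5h\rho\qquad\text{for all }y\in\mathscr N(\bar x).\tag{3}$$

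We condition on such an outcome of Step 1.

*Bad points.* Put $G(y)=D(y)+\frac\rho2\|y-\bar x\|_1$ and $\tilde G(y)=E[g(y,\xi)]$. The noise $\zeta=f(y,\xi)-f(\bar x,\xi)-D(y)$ has mean zero and variance at most $4\sigma^2$. If $|D(y)|\le\Lambda/2$, then

$$|\tilde G(y)-G(y)|\le E(|\zeta|-\Lambda/2)^+\le\frac{E\zeta^2}{2\Lambda}\le\frac{\rho}{16}.\tag{4}$$

If $D(y)>\Lambda/2$, monotonicity of clipping gives $\tilde G(y)\ge\Lambda/2-\rho/16$. Note that $\Lambda/2\ge5h\rho$.

Call $y$ *high* if $G(y)\ge h\rho$. Call it *bad* if it is high or is not a $\rho$-local minimizer. We assign a comparison point $s(y)$ to each bad point.

- If $y$ is high, let $s(y)=\bar x$. Then $\tilde G(y)-\tilde G(s(y))\ge h\rho-\rho/16$.
- If $y$ is bad and not high, let $s(y)$ be a coordinate neighbor with $F(s(y))<F(y)-\rho$. By (3), all points at distance $12h$ from $\bar x$ are high, so $s(y)\in\mathscr N(\bar x)$. Both $D(y)$ and $D(s(y))$ lie in $[-5h\rho,h\rho]$. Thus (4) gives $\tilde G(y)-\tilde G(s(y))\ge3\rho/8$.

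Define

$$Z_{y,i}=\big(\tilde G(y)-\tilde G(s(y))\big)-\big(\hat G_i(y)-\hat G_i(s(y))\big),\qquad Z_y=\frac1{n_2}\sum_iZ_{y,i}.$$

Suppose $y$ is bad and $Z_y\le\rho/8$. Then $\mu(y)\le e^{-3n_2h/4}$ if $y$ is high, and $\mu(y)\le e^{-n_2/4}\mu(s(y))$ otherwise. Each point has $2p$ neighbors. The output $Y$ therefore satisfies

$$P(Y\text{ bad},\,Z_Y\le\rho/8)\le(2p+1)^{12h}e^{-3n_2h/4}+2p\,e^{-n_2/4}\le\delta/4.\tag{5}$$

*Stability.* Fix a batch $i$ and let $W_y=(\tilde G(y)-\hat G_i(y))/\rho$. Let $\nu$ be the distribution obtained from $\mu$ by replacing $\hat G_i$ with $\tilde G$. Then $\nu$ is independent of batch $i$, and

$$\mu(y)=\frac{\nu(y)e^{W_y}}{\sum_z\nu(z)e^{W_z}}.$$

The variable $W_y$ is a sum of independent centered terms, each bounded by $2\Lambda/(\rho m_2)\le2^{-8}$. Clipping does not increase variance, so $\mathrm{Var}\,W_y\le2^{-12}$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $Ee^{tW_y}\le\Gamma:=e^{1/256}$ for $|t|\le4$. Also $\|Z_{y,i}\|_2\le4\sigma/\sqrt{m_2}\le\rho/32$.

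Write $E_i$ for expectation over batch $i$, and put $\bar W=\sum_z\nu(z)W_z$. Jensen's inequality gives $\sum_z\nu(z)e^{W_z}\ge e^{\bar W}$ and $E_ie^{-4\bar W}\le\Gamma$. By Hölder's inequality with exponents $4,4,2$,

$$E_i\big[\mu(y)|Z_{y,i}|\big]\le\nu(y)\,E_i\big[e^{W_y}e^{-\bar W}|Z_{y,i}|\big]\le\nu(y)\,\Gamma^{1/2}\rho/32.$$

Two further applications of Jensen's inequality give

$$E_i\,\mu(y)\ge\nu(y)\exp\Big(-E_i\ln\sum_z\nu(z)e^{W_z}\Big)\ge\nu(y)/\Gamma.$$

As $\Gamma^{3/2}<2$, it follows that $E[\mu(y)|Z_{y,i}|]\le(\rho/16)E\mu(y)$. We average over $i$, sum over bad $y$, and apply Markov's inequality to obtain

$$P(Y\text{ bad},\,Z_Y>\rho/8)\le\tfrac12P(Y\text{ bad}).$$

Together with (5), this gives $P(Y\text{ bad})\le\delta/2$. □

## 5 THE LOWER BOUND

**Theorem 3.** *There is an absolute constant $p_0$ with the following property. Let $p\ge p_0$, $K\ge p^5$, $Q\ge p$ and $\ell=\lceil3\log_2Q\rceil$. If $\ell\le\sqrt p$ and $\sigma\ge64\ell\rho$, then*

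$$N^*(Q)\ge2^{-13}\,\frac{\sigma^2}{\rho^2\ell^2}\left\lfloor\frac{p}{400\log_2p}\right\rfloor.$$

The hard objective descends through a long sequence of gates. Each gate has a hidden exit that only certain types of scenario reveal. The route taken betrays which types are in the sample, and later gates stop revealing their exits to those types. The population can always continue, but the sample eventually cannot.

Throughout this section $p$ is large, and

$$n=\Big\lfloor\frac{p}{400\log_2p}\Big\rfloor,\quad U=4(n+1),\quad A=\tfrac12\ln(4n),\quad L=\lceil512A^2n^2\ell\rceil,\quad w=\sqrt{8L\ell}.$$

These choices give $L\ge8Anw$ and $L\le p^{5/2}$. The integers $1,\dots,U$ are called *types*.

### 5.1 A Tracing Game with Backtracking

We begin with a fingerprinting code in the sense of Boneh and Shaw (1998). It is a variant of the code of Tardos (2008), and its analysis follows Steinke and Ullman (2015) and Peter, Tsfadia, and Ullman (2024). We include the proof because we need a conditional form of the guarantee.

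A *code* has $L$ independent columns. For column $j$, draw $\phi_j$ uniformly from $[-A,A]$ and define the *bias* $\theta_j=\tanh\phi_j$. Then draw independent signs $X_{1j},\dots,X_{Uj}$ with mean $\theta_j$. Let $\tilde\theta_j$ be $\theta_j$ rounded to the nearest multiple of $1/L$.

A *word* $a\in\{\pm1\}^L$ *accuses* type $i$ if the *score* $\sum_ja_j(X_{ij}-\tilde\theta_j)$ exceeds $w$. Rounding changes a score by at most 1. A word is *feasible* for a set $T$ of types if, for every $j$, some $i\in T$ has $X_{ij}=a_j$. We write $X_T$ for the rows indexed by $T$.

**Lemma 4.** *(a) Conditionally on the biases, a fixed word accuses a fixed type with probability at most $e^{-\ell}$.*

*(b) Let $1\le|T|\le n$. There is a set of values of $X_T$, called regular, of probability at least $1-e^{-\ell}$, with the following property. Conditionally on a regular $X_T$, each fixed word feasible for $T$ accuses a member of $T$ with probability at least $1-e^{-\ell}$.*

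*Proof.* For (a), the unrounded score must exceed $w-1\ge w/2$. By Hoeffding's inequality this has probability at most $e^{-w^2/(8L)}=e^{-\ell}$.

For (b), let $Y_j=\sum_{i\in T}(X_{ij}-\theta_j)$ and $\gamma(x)=E[Y_j\mid X_{Tj}=x]$ for $x\in\{\pm1\}^T$. Given $\phi_j=\phi$, the column has law $P_\phi(x)=\prod_{i\in T}e^{\phi x_i}/(2\cosh\phi)$, and

$$\frac{\partial}{\partial\phi}P_\phi(x)=P_\phi(x)\sum_{i\in T}(x_i-\tanh\phi).$$

Integrating over $\phi$ gives $\gamma(x)P(X_{Tj}=x)=(P_A(x)-P_{-A}(x))/(2A)$.

Let $b(x)$ minimize $b\gamma(x)$ among the signs $b$ that occur in $x$, and put $\psi(x)=b(x)\gamma(x)$. Under $P_A$, all entries equal $+1$ with probability at least $1-ne^{-2A}=3/4$. Thus $b$ has mean at least $1/2$ under $P_A$, and similarly at most $-1/2$ under $P_{-A}$. Hence $E\psi(X_{Tj})\ge1/(2A)$.

Call $X_T$ regular if $\sum_j\psi(X_{Tj})\ge L/(2A)-nw$. Since $|\psi|\le2n$, Hoeffding's inequality shows that regularity fails with probability at most $e^{-\ell}$.

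Now fix a regular $X_T$ and a feasible word $a$. The variables $a_jY_j$ are conditionally independent, are bounded by $2n$, and have conditional means at least $\psi(X_{Tj})$. With conditional probability at least $1-e^{-\ell}$, therefore,

$$\sum_ja_jY_j\ge L/(2A)-2nw\ge2nw.$$

Some member of $T$ then has score at least $2w-1>w$. □

We now define the *tracing game*. A *node* is a finite sequence of words, and every node carries its own independent code. A word played from a node is scored against that node's code. The words along a path are grouped into *rounds* of $\ell$ words.

Each node $u$ has a set $B(u)$ of *banned* types. This set is empty at the root and changes only when a round is completed. At that moment a referee examines the words of the round **from last to first**. The referee stops at the first examined word that accuses an unbanned type, and bans the smallest such type. If there is no such word, nobody is banned.

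The player has a set $S$ of types and a collection of reached nodes, initially just the root. At each reached node $u$, the player is shown $S\setminus B(u)$ and the corresponding rows of the code. A *move* picks any reached node $u$ and a word $a$, feasible for $S\setminus B(u)$ and not yet played from $u$. The node $ua$ is then reached. In particular, the player may backtrack freely.

Removing one sample member per round is the strategy of Hardt and Ullman (2014). What is new here is the use of $\ell$ codes per round, examined in reverse. The doubling argument below is in the spirit of nested rewinding in concurrent zero knowledge (Dwork, Naor, and Sahai 1998; Canetti et al. 2001).

**Proposition 5.** *If $|S|\le n$, then a player who makes at most $Q$ moves reaches a node that completes $n+1$ rounds with probability at most $(QU+2Q+1)e^{-\ell}$.*

*Proof.* Consider the modified game in which the referee ignores all types outside $S$. Its play is determined by the player's random choices, the biases, and the rows indexed by $S$. Condition on all of these. By Lemma 4(a), the probability that some played word accuses a type outside $S$ is at most $QUe^{-\ell}$. If none does, the two games have the same play. It suffices to analyze the modified game.

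Call a node *exposed* once the referee has examined a word played from it. At any time, the play so far is determined by the player's random choices, the rows shown, and the biases of the exposed nodes. Given this information, the code of an unreached node has its prior law. The biases of a reached but unexposed node have their conditional law given the rows shown at that node.

We may therefore apply Lemma 4(b) to each of the at most $Q+1$ reached nodes and to each of the at most $Q$ moves. Call a played word *evasive* if it accuses no unbanned member of $S$. Outside an event of probability $(2Q+1)e^{-\ell}$,

$$\text{every evasive word is played from a node that is already exposed.}\tag{6}$$

Assume (6), and fix a round number. A reached node has *height* $d$ if $d$ more words complete that round, where $0\le d\le\ell$. It *escapes* if, by the end of the game, a path of $d$ evasive words has been played from it. We claim that an escaping node of height $d$ has at least $2^d$ reached descendants of height 0, counting itself when $d=0$.

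The case $d=0$ is trivial. Let $u$ be an escaping node of height $d\ge1$, and let $a$ be the first word of its evasive path. Then $ua$ escapes. By (6), $u$ was exposed before $a$ was played. So the referee had already examined a different word $a'$ played from $u$. The referee works backward, and gets to $a'$ only if the $d-1$ words following it are evasive. Hence $ua'$ also escapes. The nodes $ua$ and $ua'$ have disjoint sets of descendants, and the claim follows by induction.

If a completed round banned nobody, its initial node would escape with height $\ell$. That would take $2^\ell>Q$ moves. So every completed round bans a new member of $S$, and no path completes $n+1$ rounds. □

### 5.2 The Objective Function

A path in the game is far too long to be stored in $p$ coordinates. We store only the running scores, together with random tags that keep different paths from visibly merging. Hiding a descending path in a background that slopes toward its start is an idea of Aldous (1983).

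Let $J=(n+1)\ell L$ and $r=\lfloor p/3\rfloor$. A *vertex* is a tuple $v=(j,B,i^*,R,s,\tau)$ consisting of:

- a level $j\in\{0,\dots,J\}$;
- a set $B$ of banned types;
- a suspect $i^*\in\{0,\dots,U\}$, where 0 means none;
- a vector $R$ of $U$ partial scores, each a multiple of $1/L$ in $[-2L,2L]$;
- a seed $s$ and a tag $\tau$, both in $\{0,1\}^\ell$.

All entries of the *root* are zero or empty. Vertices of level $J$ are *terminal*. For large $p$, the number of vertices is

$$V=(J+1)\,2^U(U+1)(4L^2+1)^U4^\ell\le2^{p/10}.\tag{7}$$

A *gate* is a pair $(v,b)$ with $v$ nonterminal and $b\in\{\pm1\}$. We draw the following objects independently:

- a code for each seed;
- a uniform *label* $\lambda_v\in\{0,1\}^r$ for each vertex, except that the root has label 0;
- a uniform *password* $\pi_{v,b}\in\{0,1\}^\ell$ and a uniform tag $\tau_{v,b}\in\{0,1\}^\ell$ for each gate.

The labels are distinct with probability at least $1-V^22^{-r}$, and we define the objective on that event.

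The *current column* at $v$ is column $q=1+(j\bmod L)$ of the code with seed $s$. The successor $vb$ has level $j+1$ and tag $\tau_{v,b}$. Its other entries are updated as follows.

1. Add $b(X_{iq}-\tilde\theta_q)$ to each $R_i$.
2. If $q=L$, a word has ended. If some $i\notin B$ has $R_i>w$, the smallest such $i$ becomes the suspect. Then $R$ is reset to zero, and the new tag becomes the seed.
3. If a round has also ended, the suspect, if any, is added to $B$ and then cleared.

A later accusation overwrites an earlier one, so these updates implement the referee's rule. We apply them only to *live* vertices, meaning the root and its iterated successors.

Type $i$ *holds the key* of $(v,b)$ if $i\notin B$ and $X_{iq}=b$. Let $\kappa_{v,b}$ be 16 times the fraction of types that hold this key. A live vertex has $|B|\le n+1=U/4$, so every nonterminal live vertex satisfies

$$\max\{\kappa_{v,-1},\kappa_{v,1}\}\ge6.\tag{8}$$

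Consider mesh points of the form $x=(t,b,z,y^0,y^1,0,\dots,0)$, with $t\in\mathbb Z$, $b\in\{-1,0,1\}$, $z\in\{0,1\}^\ell$ and $y^0,y^1\in\{0,1\}^r$. For a live vertex $v$ of level $j$, write $y=y^{j\bmod2}$ and let $y'$ be the other register. The vertex $v$ *owns* the points with $y=\lambda_v$ that are listed in Table 1. A terminal vertex owns only entrance points.

Table 1: Points owned by a live vertex $v$ of level $j$.

| Kind | $t$ | Further conditions | Local value |
|---|---|---|---|
| Entrance | $3j$ | none | $\lvert b\rvert+\lVert z\rVert_1+\lVert y'\rVert_1$ |
| Hall | $3j+1$ | $b=0$, $y'=0$ | $\lVert z\rVert_1$ |
| Lock | $3j+1$ | $b=\pm1$, $y'=0$ | $4\ell-\kappa_{v,b}\,(2\ell-\lVert z-\pi_{v,b}\rVert_1)$ |
| Exit | $3j+2$ | $b=\pm1$, $z=\pi_{v,b}$ | $\lVert y'-\lambda_{vb}\rVert_1$ |

At an owned point, let $\Phi(x)$ be the local value minus $pt$. At every other mesh point, let $\Phi(x)=\|x\|_1$. Set $F=2\rho\Phi$.

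Let $\eta=(64\ell\rho/\sigma)^2\le1$. A scenario $\xi$ equals 0 with probability $1-\eta$, and otherwise is a uniformly chosen type. The value 0 holds no keys. Define $f(x,\xi)$ by the same formula as $F(x)$, with $\kappa_{v,b}$ replaced by

$$\frac{16}{\eta}\,\mathbf 1\{\xi\text{ holds the key of }(v,b)\}.$$

**Lemma 6.** *We have $E[f(x,\xi)]=F(x)$, and A1 and A2 hold. Every $\rho$-local minimizer is owned by a terminal vertex.*

*Proof.* Unbiasedness is immediate. The random term of $f$ is at most $64\ell\rho/\eta$ in absolute value and is nonzero with probability at most $\eta$. This gives A2.

Local values lie in $[-28\ell,\,r+\ell+1]$, an interval of length at most $p-1$ for large $p$. Consequently, increasing $t$ by one between two owned points lowers $\Phi$ by at least 1. Moreover, $\Phi(0)=0$ and $\Phi\ge-3Jp$. Since $J\le p^4/100$, A1 holds.

It remains to show that every point not owned by a terminal vertex has a neighbor where $\Phi$ is lower by at least 1.

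*Unowned points.* The root's entrance points have $\Phi(x)=\|x\|_1$, and all other owned points have $\Phi\le0$. So $\Phi\le\|\cdot\|_1$ everywhere. An unowned point is nonzero, and a step toward the origin suffices.

*Entrance points.* If $(b,z,y')\ne0$, move it toward zero. Otherwise increase $t$.

*Hall points.* If $z\ne0$, move it toward zero. Otherwise choose $b$ as in (8). The local value falls from 0 to at most $4\ell-6\ell$.

*Lock points.* If $\kappa_{v,b}<1$, the local value exceeds $2\ell\ge\|z\|_1+1$, and we set $b=0$. If $\kappa_{v,b}\ge1$ and $z\ne\pi_{v,b}$, move $z$ toward the password. If $z=\pi_{v,b}$, increase $t$.

*Exit points.* If $y'\ne\lambda_{vb}$, move it toward that label. Otherwise increase $t$, which gives an entrance point of $vb$. □

### 5.3 Proofs of the Main Results

*Proof of Theorem 3.* Run an $(N,Q)$-algorithm on the random problem just constructed. Let $S$ be the set of types in its sample. The sample is independent of the codes, labels, passwords and tags. By Markov's inequality, $P(|S|>n)\le N\eta/n$. Fix a sample with $|S|\le n$, and fix the algorithm's random choices.

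Call a gate *available* if a member of $S$ holds its key. We define a *restricted run*, which keeps a set of reached vertices, initially the root. Each request is answered as if only reached vertices owned points and only available gates had exit points. (If two reached vertices share a label, the earlier one takes precedence.) When the request is an exit point of an available gate $(v,b)$ with $v$ reached, that gate is *opened* and $vb$ becomes reached.

*Comparison with the true run.* At a lock point of an unavailable gate, every scenario in the sample returns a value that does not involve the password. Thus the restricted run reads only the labels of reached vertices and the passwords of available gates. Given the codes, the tags and the past of this run, all other labels and passwords are uniform.

A given point is classified differently in the two runs only if it contains the label of an unreached vertex or the password of the relevant unavailable gate. This has probability at most $V2^{-r}+2^{-\ell}$. We apply this bound to the $Q$ requests and to the output. Outside an event of probability $(Q+1)(V2^{-r}+2^{-\ell})$, the two runs agree. By Lemma 6, the algorithm then succeeds only if the restricted run reaches a terminal vertex.

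*Comparison with the game.* The restricted run opens at most $Q$ gates, and it first reads the tag of a gate when opening it. The probability that these tags and the root's tag are not all distinct is at most $(Q+1)^22^{-\ell}$.

Until a tag repeats, each opening leads to a new vertex with a new independent label and passwords. Each completed word leads to a new seed, and hence to a new independent code. Up to that time, the restricted run can therefore be simulated by a player of the tracing game. The player generates labels and passwords, reads the keys from the rows shown, and makes a move whenever the last gate of a word is opened. Every such word is feasible, because only available gates are opened.

Reaching a terminal vertex means completing $n+1$ rounds. By Proposition 5, the probability that the labels are distinct and the algorithm succeeds is at most

$$\frac{N\eta}{n}+(Q+1)\big(V2^{-r}+2^{-\ell}\big)+(Q+1)^22^{-\ell}+(QU+2Q+1)e^{-\ell}.$$

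We have $2^\ell\ge Q^3$ and $U\le p\le Q\le2^{\sqrt p}$. With (7), the expression is $N\eta/n+O(1/p)$.

If the algorithm succeeds with probability at least $3/4$ on every admissible problem, the same probability is at least $\frac34(1-V^22^{-r})$. For large $p$ this forces $N\ge n/(2\eta)$, which is the stated bound. □

*Proof of Theorem 1.* For the upper bound, apply Theorem 2 with $\delta=1/4$ and

$$h=\min\Big\{\lfloor\sqrt p\rfloor,\ \Big\lfloor\frac{\ln Q}{24\ln(2p+1)}\Big\rfloor\Big\}.$$

If $C$ is large enough, then $1\le h\le\min\{K,\sigma/\rho\}$, and both $(K+1)N$ and $(2p+1)^{12h}$ are at most $\sqrt Q$. The budget is respected, and substituting $h$ gives the bound.

For the lower bound, we first show that $N^*(Q)\ge\sigma^2/(8\rho^2)$. Let $\xi$ be Bernoulli with mean $\eta_0=4\rho^2/\sigma^2\le1$, and set

$$f_\pm(x,\xi)=2\rho\|x\|_1+\frac{2\rho\,\xi}{\eta_0}\big(\|x\mp e_1\|_1-\|x\|_1\big).$$

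Both problems satisfy A1 and A2, and their unique $\rho$-local minimizers are $\pm e_1$. With probability at least $1-N\eta_0$ all scenarios are zero, and the two problems cannot be distinguished. Success probability $3/4$ on both requires $N\eta_0\ge1/2$.

If $p\ge p_0$ and $\lceil3\log_2Q\rceil\le\sqrt p/64$, Theorem 3 supplies the second term of the lower bound. Otherwise $p/(\ln p\,\ln^2Q)$ is bounded by an absolute constant, and the first term suffices. □

The lower bound survives if the sample functions must be smooth on $\mathbb R^p$ and may be evaluated off the mesh. Let $\chi:\mathbb R^p\to[0,1]$ be smooth, with $\chi(0)=1$ and support in the ball of radius $1/3$. Extend $f$ by $\sum_{z\in\mathbb Z^p}\chi(x-z)f(z,\xi)$. This preserves A1 and A2, and each evaluation reveals at most one mesh value. It does not give a small Lipschitz constant for the gradient.

## 6 CONCLUSIONS

Under finite variance and for small tolerances, we have determined up to logarithmic factors how the sample size needed for a mesh local minimizer depends on the evaluation budget. The factor $p$ in the usual SAA bound is not statistically necessary for this problem. Yet no method with polynomially many evaluations can avoid more than a polylogarithmic part of it, and a direct search with lookahead attains the trade-off between these two extremes.

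Three questions remain open here. First, the lower bound concerns condition (2), and does not cover algorithms that need only return a point with a small gradient. Second, when $\sigma/\rho$ is large the hard problems have rare large outputs, so the trade-off may differ under Gaussian noise. Third, we have not found the smallest gap $K$ at which the dimension term appears. Drawing a new sample at each iteration shows that $K$ must be at least nearly linear in $p$, while our proof uses $K\ge p^5$.
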